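# Definable Subgraphs in Graph Homomorphism Problems: Isolating Shortest Odd Cycles and Cliques

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask which induced subgraphs of a finite graph $H$ can be singled out by a unary primitive positive formula with constants. We prove that every graph of odd-girth $k$ defines in this way a subgraph whose core is the cycle $C_k$, and that every graph containing the clique $K_m$, $m\ge 3$, defines a subgraph whose core is $K_m$. Both results follow from a necessary and sufficient condition that applies to every vertex-transitive projective core on at least three vertices. In particular, the Hell–Nešetřil theorem reduces to the case of odd cycles by one restriction of the vertex set, with no change to the edge relation.

We then turn to partial polymorphisms. We show that every non-bipartite graph simulates every finite binary structure by a quantifier-free primitive positive construction. More generally, for each $r\geq 2$, a finite structure simulates all finite structures with $r$-ary relations in this way if and only if none of its partial polymorphisms satisfies one explicit system of identities.

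## 1. Introduction

This paper aims to locate the hardness of a graph homomorphism problem inside the target graph. All graphs are finite, simple and undirected. A *homomorphism* $G\to H$ is a map $V_G\to V_H$ that sends edges to edges, and each fixed graph $H$ gives the following constraint satisfaction problem (CSP).

> **$H$-Coloring.** The input is a graph $G$, and the question is whether $G\to H$.

Hell and Nešetřil [10] proved that this problem is NP-complete for every non-bipartite $H$. One of their tools, the *sub-indicator construction*, restricts $H$ to a set of vertices that is primitive positive (pp) definable with constants. We call such sets *definable*; they are the constructible sets of Larose and Tardif [14]. The other tools in [10] change the edge relation. The later algebraic and topological proofs [3, 6, 16] also pass to derived relations, or show only that certain polymorphisms cannot exist. They do not say which graphs $H$ induces on its definable sets.

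Baril, Couceiro and Lagerkvist [1] studied graphs through their partial polymorphisms, whose inclusions give reductions that preserve the number of variables. They found that the partial polymorphisms of two distinct graphs with edges are never comparable. They also found that the *odd-girth* $og(H)$, the length of a shortest odd cycle, is the least arity of an NP-complete relation with strictly more partial polymorphisms than $H$. In the second half of their paper they gave short pp-definitions showing that odd cycles, their complements and the Petersen graph are *projective*, that is, all their idempotent polymorphisms are projections.

In a projective graph every nonempty set of vertices is definable, including the vertex set of a shortest odd cycle. General cores are much less well understood. The conjecture of Okrasa and Rzążewski [17] studied in [1], that connected indecomposable cores on at least three vertices are projective, was made in order to handle them. The two halves of [1] thus suggest the following question, which to our knowledge has not been asked.

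**Question 1.** Does every graph $H$ of odd-girth $k$ have a definable set $B$ such that the core of $H[B]$ is $C_k$?

It is not evident that $H$ has even a definable subgraph of chromatic number three. We answer Question 1 positively, and prove the same statement for every clique of $H$ on at least three vertices (Theorem 13). Moreover, modulo the retraction of $H[B]$ onto the cycle or clique, every idempotent polymorphism of $H$ acts on $B$ as a projection. This local form of projectivity holds in every non-bipartite graph and needs no conjecture. Both cases come from a criterion for vertex-transitive cores (Theorem 12).

Our main external tool is Olšák's local loop lemma [18]. It gives information about certain preorders associated with a polymorphism. The new step is to show that these preorders become equivalence relations on a smallest definable set containing a copy of a vertex-transitive graph.

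We give two applications. First, $C_k$-Coloring reduces to $H$-Coloring, for every $H$ of odd-girth $k$, by gadgets attached to vertices only (Theorem 16). Second, the incomparability found in [1] disappears when quantifier-free pp-definitions may act on tuples: all non-bipartite graphs then simulate one another (Theorem 20).

Siggers [20] derived from the graph case a single identity that decides whether a finite structure pp-constructs all others. We prove a quantifier-free counterpart for each arity $r\ge 2$ (Theorem 24), in the spirit of the partial operations used by Lagerkvist and Wahlström [13]. All our results are independent of the exponential-time hypothesis, whose refutation was recently announced [19].

Section 2 contains the definitions and the results that we quote. Section 3 proves the isolation theorem and applies it to cycles, cliques and other cores. Section 4 treats partial polymorphisms, and Section 5 lists open questions.

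## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$ and denote the entries of a tuple $a$ by $a_1,a_2,\dots$. A map $a\colon[m]\to V$ is identified with the tuple $(a_1,\dots,a_m)$. Operations are applied to tuples coordinatewise.

### 2.1. Graphs, structures and cores

A *structure* $\mathbb A$ consists of a finite domain $V$ and finitely many nonempty relations on $V$. A graph $H$ with at least one edge is the structure $(V_H;E_H)$, and $H[B]$ is the subgraph induced by $B$. Two structures are *homomorphically equivalent* if each has a homomorphism to the other.

A structure is a *core* if all its endomorphisms are automorphisms. Every structure is homomorphically equivalent to a core, which is unique up to isomorphism. If $u\ne v$ are vertices of a core graph, then some neighbor of $u$ is not a neighbor of $v$. Otherwise, moving $u$ to $v$ would give a non-injective endomorphism.

### 2.2. Polymorphisms and definable relations

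A partial $n$-ary operation $f$ on $V$ *preserves* a relation $R$ if $f(c^1,\dots,c^n)\in R$ whenever $c^1,\dots,c^n\in R$ and $f$ is defined in every coordinate. It is a *partial polymorphism* of $\mathbb A$ if it preserves all relations of $\mathbb A$, and a *polymorphism* if it is also total. It is *idempotent* if $f(x,\dots,x)=x$ for all $x$.

A *qfpp-formula* is a conjunction of equalities and atomic formulas of $\mathbb A$. A *pp-formula* may also use existential quantifiers. Partial polymorphisms preserve all qfpp-definable relations. A relation is *definable* if it has a pp-definition over the relations of $\mathbb A$ and the singletons $\{v\}$, $v\in V$.

**Theorem 2** ([9]). *A nonempty relation is definable if and only if every idempotent polymorphism of $\mathbb A$ preserves it.*

Hence, for $a\in V^m$, the least definable set containing $a_1,\dots,a_m$ is
$$\mathrm{Sg}(a)=\{f(a_1,\dots,a_m)\mid f\text{ is an $m$-ary idempotent polymorphism}\}.$$

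**Theorem 3** (see [1, 15]). *For $m\ge3$, every idempotent polymorphism of $K_m$ is a projection.*

A *minor* of an $n$-ary operation $t$ is an operation $(x_1,\dots,x_p)\mapsto t(x_{\sigma(1)},\dots,x_{\sigma(n)})$, where $\sigma\colon[n]\to[p]$. A relation preserved by $t$ is preserved by its minors. Two idempotent operations $f$ and $g$ are both minors of
$$f\big(g(x_{11},\dots,x_{1q}),\dots,g(x_{p1},\dots,x_{pq})\big).$$
Consequently, any finitely many idempotent polymorphisms are minors of a single one.

### 2.3. The local loop lemma

We regard a binary relation $D$ as a digraph. A *loop* is a pair $(x,x)\in D$.

**Theorem 4** (Olšák [18, Theorem 3.1]). *Let $t$ be an idempotent $n$-ary operation on a set $B$, and let $D\subseteq B^2$ be preserved by $t$. Suppose that $D$ is strongly connected and has closed walks of every length at least $2$. If for each $i\in[n]$ there is $x\in B^n$ with $(x_i,t(x))\in D$, then $D$ has a loop.*

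An *$i$-step* is a pair $(x_i,t(x))$ with $x\in B^n$. Let $\preceq_i$ be the transitive closure of the set of $i$-steps. By idempotence every pair $(z,z)$ is an $i$-step, so $\preceq_i$ is a preorder on $B$. We need the following variant of Theorem 4 (compare [18, Section 5]).

**Corollary 5.** *Theorem 4 remains true if its last hypothesis is replaced by the following: for each $i\in[n]$ there is $(x,y)\in D$ with $x\preceq_i y$.*

*Proof.* For each $i$, fix a sequence $z^i_0,\dots,z^i_\ell$ whose consecutive pairs are $i$-steps and such that $(z^i_0,z^i_\ell)\in D$. By repeating elements, we may use the same $\ell\geq1$ for all $i$.

Let $t'$ be the operation obtained by composing $t$ along the complete $n$-ary tree of depth $n\ell$, with one variable for each leaf. It is idempotent and preserves $D$.

Fix a leaf. The path from this leaf to the root enters each of its $n\ell$ internal nodes at some argument position, and some position $i$ occurs at least $\ell$ times. Each subtree hanging off the path can be given any value, by assigning that value to all its leaves. Assign $z^i_0$ to the fixed leaf. Choose the other values so that $\ell$ of the nodes entered at position $i$ perform the steps of our sequence, while the remaining nodes on the path leave the value unchanged. The root then has value $z^i_\ell$. Thus Theorem 4 applies to $t'$. ∎

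## 3. Isolating vertex-transitive cores

In this section we look for definable sets on which the polymorphisms behave like projections, in the following sense.

**Definition 6.** A *projective section* of a structure $\mathbb A$ is a pair $(a,\pi)$, where $a\in V^m$, $m\geq3$, and $\pi\colon\mathrm{Sg}(a)\to[m]$, such that:

1. $\pi(a_u)=u$ for all $u\in[m]$, and
2. every idempotent polymorphism $f$ has a coordinate $\xi(f)$ such that $\pi(f(x))=\pi(x_{\xi(f)})$ for all tuples $x$ over $\mathrm{Sg}(a)$.

### 3.1. Minimal tuples

Throughout this subsection we fix a structure $\mathbb A$ with domain $V$ and a nonempty definable relation $S\subseteq V^m$, $m\geq3$. We assume that $S$ is invariant under a transitive group of permutations of its coordinates.

Choose $a\in S$ with $|\mathrm{Sg}(a)|$ as small as possible, and put
$$B=\mathrm{Sg}(a),\qquad S_B=S\cap B^m.$$
Let $t$ be an idempotent polymorphism, say of arity $n$, whose minors include all idempotent polymorphisms of arity at most $\max(m,|V|^2)$. Let $\preceq_1,\dots,\preceq_n$ be the preorders of Section 2.3 for the restriction of $t$ to $B$.

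**Lemma 7.**

1. *Every $b\in S_B$ satisfies $\mathrm{Sg}(b)=B$, and the projection of $S_B$ onto each coordinate is $B$.*
2. *Let $R\subseteq B^r$ be preserved by $t$, and suppose that its projection onto coordinate $j$ is $B$. If $c\in R$ and $c_j\preceq_i y$, then there is $c'\in R$ with $c'_j=y$ and $c_s\preceq_i c'_s$ for all $s\in[r]$.*

*Proof.* (1) We have $\mathrm{Sg}(b)\subseteq B$, and equality follows from the choice of $a$. A projection of $S_B$ is a definable subset of $B$. By transitivity it contains every entry of $a$, so it equals $B$.

(2) By induction it suffices to treat one $i$-step. Let $y=t(y_1,\dots,y_n)$, where $y_i=c_j$ and all $y_l$ lie in $B$. Put $c^i=c$, and for $l\ne i$ choose $c^l\in R$ with $c^l_j=y_l$. Then $c'=t(c^1,\dots,c^n)$ is as required. ∎

The next lemma is the key step.

**Lemma 8.** *Each $\preceq_i$ is an equivalence relation, and each of its classes contains an entry of $a$.*

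*Proof.* Since $x_i\preceq_i t(x)$ for all $x\in B^n$, every upward closed subset of $B$ is closed under $t$. It is therefore closed under all $m$-ary idempotent polymorphisms. By Lemma 7(1), we obtain:

$(*)$ for each $b\in S_B$, every element of $B$ lies above an entry of $b$.

Call $x$ *terminal* if $x\preceq_i y$ implies $y\preceq_i x$. Every element lies below a terminal one, because $B$ is finite. Every element above a terminal one is terminal.

Start with the tuple $a$. For $j=1,\dots,m$ in turn, apply Lemma 7(2) to $S_B$ in order to make the $j$-th entry terminal. Entries only move upwards, so those already made terminal remain so. We end with a tuple $b\in S_B$ whose entries are all terminal.

By $(*)$, every element of $B$ is then terminal, so $\preceq_i$ is symmetric. The second assertion is $(*)$ for the tuple $a$. ∎

From now on we write $\equiv_i$ for $\preceq_i$. We will often use that
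$$t(x)\equiv_i x_i\qquad\text{for all }x\in B^n.\tag{1}$$

**Lemma 9.** *Suppose that $a_u\not\equiv_i a_v$ whenever $u\neq v$. Define $\pi\colon B\to[m]$ by $x\equiv_i a_{\pi(x)}$. Then $(a,\pi)$ is a projective section.*

*Proof.* The map $\pi$ is well defined by Lemma 8. By (1), the operation $t$ preserves both $\equiv_i$ and its complement in $B^2$. Hence so does every idempotent polymorphism of arity at most $|V|^2$. Each of the two relations has at most $|V|^2$ pairs. Identifying variables that receive the same pair therefore shows that every idempotent polymorphism $f$ preserves them.

Thus $f$ induces an idempotent operation on the $m$ classes, and this operation preserves disequality. By Theorem 3 it is a projection. ∎

**Lemma 10.** *Let $D\subseteq B^2$ be preserved by $t$. Suppose that*

1. *for some $b\in S_B$, we have $(b_u,b_v)\in D$ whenever $u\ne v$, and*
2. *for each $i\in[n]$, there is $(x,y)\in D$ with $x\equiv_i y$.*

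*Then $D$ has a loop.*

*Proof.* Let $y\in B$. By Lemma 7(1), $y=f(b_1,\dots,b_m)$ for a minor $f$ of $t$. As $m\geq3$, we can choose for each $u$ an index $\sigma(u)\notin\{1,u\}$. The element $f(b_{\sigma(1)},\dots,b_{\sigma(m)})$ is joined by arcs in both directions to $y$ and to $f(b_1,\dots,b_1)=b_1$. So $D$ is strongly connected.

There are closed walks of lengths $2$ and $3$ through $b_1$, and hence of every length at least $2$. Corollary 5 now applies. ∎

### 3.2. The isolation theorem

**Definition 11.** Let $H$ be a graph and let $F$ be a graph on $[m]$, $m\geq 3$.

- $H$ *separates* $F$ if there are a homomorphism $a\colon F\to H$ and a definable binary relation $N$, disjoint from $E_H$, such that $(a_u,a_v)\in N$ for all $(u,v)\in[m]^2\setminus E_F$. This includes the pairs with $u=v$.
- $H$ *isolates* $F$ if $H$ has a projective section $(a,\pi)$ such that both $a\colon F\to H$ and $\pi\colon H[\mathrm{Sg}(a)]\to F$ are homomorphisms.

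If $H$ isolates $F$, then $H[\mathrm{Sg}(a)]$ retracts onto an induced copy of $F$. Separation only asks for one formula that certifies the non-edges of some copy of $F$. We can now prove the main result.

**Theorem 12.** *Let $H$ be a graph, and let $F$ be a vertex-transitive core on at least three vertices. The following are equivalent:*

1. *$H$ separates $F$;*
2. *$H$ isolates $F$.*

*They imply the following condition, and are equivalent to it when $F$ is projective:*

3. *$H$ has a definable set $B$ such that the core of $H[B]$ is isomorphic to $F$.*

*Proof.* (1) ⇒ (2). Let $N$ be as in Definition 11. Let $S$ consist of all $b\in V_H^m$ such that, for all $u,v\in[m]$,
$$(b_u,b_v)\in E_H\ \text{ if }(u,v)\in E_F,\qquad (b_u,b_v)\in N\ \text{ otherwise}.$$
This relation is nonempty, definable and invariant under the automorphisms of $F$. Choose $a$, $B$ and $t$ as in Section 3.1; the tuple $a$ need not be the one that witnessed separation. Consider the definable relation
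$$D=\{(x,y)\in B^2\mid \exists z\colon (x,z)\in E_H\wedge(z,y)\in N\}.$$
It has no loop, since $E_H$ is symmetric and disjoint from $N$.

Let $u\neq v$. As $F$ is a core, some neighbor $w$ of $u$ is not a neighbor of $v$. Taking $z=a_w$ shows that $(a_u,a_v)\in D$. By Lemma 10 there is therefore an index $i$ such that
$$(x,y)\in D\ \Longrightarrow\ x\not\equiv_i y.\tag{2}$$
In particular, the entries of $a$ are pairwise inequivalent, and Lemma 9 gives a projective section $(a,\pi)$.

It remains to show that $\pi$ is a homomorphism. Suppose that $(x,y)$ is an edge of $H[B]$ and that $(u,v)=(\pi(x),\pi(y))$ is not in $E_F$. By Lemma 7(1), every element of $B$ is an entry of a tuple in $S_B$. Since $F$ has no isolated vertex, every element of $B$ has a neighbor in $B$.

We can thus apply Lemma 7(2) to the relation $E_H\cap B^2$, moving $x$ to $a_u$. This gives an edge $(a_u,y')$ with $y'\equiv_i y\equiv_i a_v$. But $(y',a_u)\in E_H$ and $(a_u,a_v)\in N$, so $(y',a_v)\in D$. This contradicts (2).

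(2) ⇒ (1). Let $N$ consist of the pairs $(x,y)\in\mathrm{Sg}(a)^2$ with $(\pi(x),\pi(y))\notin E_F$. It is definable by Definition 6(2) and Theorem 2. It is disjoint from $E_H$ because $\pi$ is a homomorphism.

(2) ⇒ (3). Take $B=\mathrm{Sg}(a)$.

(3) ⇒ (1) for projective $F$. Choose homomorphisms $a\colon F\to H[B]$ and $\rho\colon H[B]\to F$. After composing $\rho$ with an automorphism of $F$, we may assume that $\rho\circ a$ is the identity. Let $N$ consist of all pairs
$$\big(f(a_{u_1},\dots,a_{u_p}),\ f(a_{v_1},\dots,a_{v_p})\big),$$
where $f$ is an idempotent polymorphism of $H$ and no $(u_l,v_l)$ is in $E_F$. This relation is definable by Theorem 2, and it contains the required pairs.

The operation $(u_1,\dots,u_p)\mapsto\rho(f(a_{u_1},\dots,a_{u_p}))$ is an idempotent polymorphism of $F$, and hence a projection. So $\rho$ sends every pair of $N$ outside $E_F$. It follows that $N\cap E_H=\emptyset$. ∎

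### 3.3. Odd cycles, cliques and other cores

To apply Theorem 12 we only have to exhibit a formula. The formulas below are adapted from the pp-definitions of disequality in [1].

**Theorem 13.** *In each of the following cases $H$ isolates $F$. In particular, $H$ has a definable set that induces a graph with core $F$.*

1. *$H$ is non-bipartite and $F=C_k$, where $k=og(H)$.*
2. *$F=K_m$ is a subgraph of $H$, where $m\ge3$.*
3. *$H$ is triangle-free and contains the Petersen graph $F$.*
4. *$H$ is $K_{p+1}$-free and contains $F=\overline{C_{2p+1}}$, where $p\geq2$.*

*Proof.* All these graphs $F$ are vertex-transitive cores (see [1]). It suffices to give the relation $N$ of Definition 11.

(1) Let $N(x,y)$ state that there is a walk of length $k-3$ from $x$ to $y$. An edge in $N$ would give a closed walk of odd length $k-2$, which is impossible. Two equal or non-adjacent vertices of $C_k$ are joined by a path of even length at most $k-3$. This path extends to a walk of length exactly $k-3$.

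(2) Let $N$ be equality.

(3) Let $N(x,y)$ state that $x$ and $y$ have a common neighbor. An edge in $N$ would give a triangle. The required pairs are in $N$ because the Petersen graph has diameter two.

(4) Let $N(x,y)$ state that the common neighborhood of $x$ and $y$ contains a clique of size $p-1$. An edge in $N$ would give a $K_{p+1}$. Identify the vertices of $F$ with $\mathbb Z_{2p+1}$. Up to symmetry, the pairs outside $E_F$ are $(0,0)$ and $(0,1)$, and the clique $\{3,5,\dots,2p-1\}$ serves for both. ∎

Case (1) answers Question 1. It also identifies the graphs at which the sub-indicator construction stops.

**Corollary 14.** *A non-bipartite core is an odd cycle if and only if all its proper definable subsets induce bipartite graphs.*

*Proof.* Odd cycles have this property. Conversely, if $H$ has it, then the set given by Theorem 13(1) is $V_H$. So the core of $H$, which is $H$ itself, is an odd cycle. ∎

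**Remark 15.** In the direct power $K_3^s$, the $s$-ary operation that takes its $j$-th coordinate from its $j$-th argument is an idempotent polymorphism. Every definable set is therefore a product of subsets of $[3]$, and the only non-bipartite one is the whole graph. This shows two limits of Theorem 13(1).

First, already for $s=2$, we cannot require the definable set to be the cycle itself. Second, we cannot replace a shortest odd cycle by an arbitrary induced odd cycle. Indeed, $K_3^5$ contains an induced $C_5$: use one coordinate for each of the five non-edges, with a $3$-coloring that gives its two ends the same color.

Isolation yields a reduction that leaves the edges of the input untouched.

**Theorem 16.** *Let $H$ be a core on $h$ vertices that isolates a graph $F$ on $m$ vertices. From a graph $G$ one can construct, in polynomial time, a graph $G'$ such that $G'\to H$ if and only if $G\to F$. It consists of an induced copy of $G$, a set $W$ of $h$ vertices, and, for each $v\in V_G$, a set $U_v$ of fewer than $h^m$ vertices. Every edge leaving $U_v$ ends in $W\cup\{v\}$.*

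*Proof.* Let $(a,\pi)$ witness the isolation. Take a copy of the direct power $H^m$ for each $v\in V_G$, and identify its vertex $a$ with $v$. For each $x\in V_H$, identify the vertices $(x,\dots,x)$ of all copies. These shared vertices form $W$.

Given $g\colon G\to F$, color the copy belonging to $v$ by the projection onto coordinate $g(v)$. The vertex $v$ receives the color $a_{g(v)}$, so this is a homomorphism $G'\to H$.

Conversely, a homomorphism $G'\to H$ restricts on $W$ to an automorphism of $H$. After composing with its inverse, each copy of $H^m$ carries an idempotent polymorphism. Then $G$ is mapped into $H[\mathrm{Sg}(a)]$, and composing with $\pi$ gives $G\to F$. ∎

**Corollary 17.** *Let $H$ be a non-bipartite graph.*

1. *Let $F$ be $C_{og(H)}$, or a clique of $H$ on at least three vertices. Then $F$-Coloring has a polynomial-time reduction to $H$-Coloring that increases treewidth and pathwidth by at most an additive constant.*
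2. *If $H$ contains $K_4$, then for some $\ell$ the $H$-Coloring problem is NP-complete on graphs with no induced path on $\ell$ vertices.*

*Proof.* Passing to the core preserves the odd-girth and the clique number, so we may assume that $H$ is a core. Apply Theorems 13 and 16.

For (1), take a decomposition of $G$ and add $W$ to all bags. For each $v$, duplicate one of these bags that contains $v$, and add $U_v$ to the duplicate.

For (2), $K_4$-Coloring is NP-complete on graphs $G$ with no induced path on seven vertices [11]. Deleting $W$ cuts an induced path of $G'$ into at most $h+1$ pieces. In $G'-W$, the vertex $v$ separates $U_v$ from the rest of the graph. So each piece consists of an induced path of $G$ and vertices of at most two sets $U_v$. Its length is therefore bounded in terms of $H$. ∎

## 4. Comparing partial polymorphisms by constructions

By [1], a graph qfpp-defines no other graph with an edge. We now allow the definitions to act on tuples. The resulting notion is the quantifier-free version of the pp-constructions of Barto, Opršal and Pinsker [4].

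**Definition 18.** A *qfpp-power of dimension $d$* of $\mathbb A$ is a structure on $V^d$ each of whose $r$-ary relations is qfpp-definable in $\mathbb A$ when read as a $dr$-ary relation on $V$. We say that $\mathbb A$ *qfpp-constructs* $\mathbb K$ if some qfpp-power of $\mathbb A$ is homomorphically equivalent to $\mathbb K$.

Such a construction reduces $\mathrm{CSP}(\mathbb K)$ on $n$ variables to $\mathrm{CSP}(\mathbb A)$ on at most $dn$ variables, however many constraints there are. The same formulas, applied to homomorphically equivalent structures, give homomorphically equivalent powers. Since a power of a power is a power, qfpp-constructibility is transitive.

### 4.1. Non-bipartite graphs

We use a partial version of the free structure of [2]. Let $\mathbb K$ be a structure on $[q]$ whose relations are $r$-ary. For a relation $T=\{\tau^1,\dots,\tau^s\}$ of $\mathbb K$, a tuple $x\in V^q$ and $j\in[r]$, put
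$$x^{T,j}=(x_{\tau^1_j},\dots,x_{\tau^s_j})\in V^s.$$
The domain of the structure $\mathbb A^{[\mathbb K]}$ consists of all operations $V^q\to V$. Its relation corresponding to $T$ consists of the tuples $(f_1,\dots,f_r)$ of polymorphisms of $\mathbb A$ for which there is a partial polymorphism $g$ satisfying
$$g(x^{T,j})=f_j(x)\qquad\text{for all }x\in V^q\text{ and }j\in[r].\tag{3}$$

We may restrict $g$ to the tuples occurring in (3). The requirement that (3) defines a function is then a conjunction of equalities between the values $f_j(x)$. The requirement that $g$ and the $f_j$ preserve the relations of $\mathbb A$ is a conjunction of atomic formulas in these values. Hence $\mathbb A^{[\mathbb K]}$ is a qfpp-power of dimension $|V|^q$.

Sending $u\in[q]$ to the $u$-th projection gives a homomorphism $\mathbb K\to\mathbb A^{[\mathbb K]}$: for the tuple $\tau^l$, take $g$ to be the $l$-th projection. A suitable projective section gives a homomorphism in the other direction.

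**Lemma 19.** *Let $\mathbb A$ be a core with a projective section $(a,\pi)$ and an $r$-ary relation $R$. Put $B=\mathrm{Sg}(a)$, and suppose that $c,e\in B^r$ satisfy the following:*

1. *replacing $c_j$ by $e_j$ in any nonempty set of coordinates of $c$ gives a tuple of $R$;*
2. *no $y\in R\cap B^r$ has $\pi(y_j)=\pi(c_j)$ for all $j$.*

*Then $\mathbb A^{[\mathbb K]}$ is homomorphically equivalent to $\mathbb K$, for every structure $\mathbb K$ whose relations are $r$-ary.*

*Proof.* For a polymorphism $f$, the map $\sigma_f\colon x\mapsto f(x,\dots,x)$ is an automorphism, and $\bar f=\sigma_f^{-1}\circ f$ is an idempotent polymorphism. Send $f$ to $\xi(\bar f)\in[q]$. The other elements of $\mathbb A^{[\mathbb K]}$ occur in no tuple and can be sent anywhere. We check that this map is a homomorphism.

Let $f_1,\dots,f_r$ and $g$ be as in (3). Evaluating (3) on constant tuples shows that all $\sigma_{f_j}$ coincide. After composing $g$ with their common inverse, we may assume that every $f_j$ is idempotent. Put $u_j=\xi(f_j)$, and suppose that $(u_1,\dots,u_r)\notin T$.

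Let $x^j\in B^q$ have the entry $c_j$ in position $u_j$ and the entry $e_j$ elsewhere. Each $\tau\in T$ differs from $(u_1,\dots,u_r)$, so $(x^1_{\tau_1},\dots,x^r_{\tau_r})\in R$ by the first hypothesis. These tuples are the columns of the matrix whose $j$-th row is $(x^j)^{T,j}$. Applying $g$ gives
$$(f_1(x^1),\dots,f_r(x^r))\in R.$$
But $\pi(f_j(x^j))=\pi(x^j_{u_j})=\pi(c_j)$ for all $j$, contrary to the second hypothesis. ∎

For graphs, the odd-girth reappears as a lower bound on the dimension.

**Theorem 20.** *Let $H$ be a non-bipartite graph.*

1. *$H$ qfpp-constructs every structure on $q$ elements whose relations are binary, in dimension at most $|V_H|^q$. In particular, any two non-bipartite graphs qfpp-construct each other.*
2. *Every qfpp-construction of a non-bipartite graph $K$ from $H$ has dimension at least $og(H)/og(K)$.*

*Proof.* (1) We may assume that $H$ is a core. Let $(a,\pi)$ isolate $C_k$, where $k=og(H)$, with the vertices numbered cyclically modulo $k$. Apply Lemma 19 with $c=(a_1,a_4)$ and $e=(a_3,a_2)$. The pairs $(a_3,a_4)$, $(a_1,a_2)$ and $(a_3,a_2)$ are edges of $H$. The pair $(1,4)$ is not an edge of $C_k$, since $k$ is odd.

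(2) We adapt the bipartite folding argument of [1]. Let $d$ be the dimension and let $\ell=og(K)$. The power has a closed walk $x^1,\dots,x^\ell,x^1$ and has no loop. If $d\ell<og(H)$, then the entries of these tuples induce a bipartite subgraph of $H$. Map this subgraph homomorphically to an edge $\{0,1\}$ of $H$. This preserves qfpp-formulas, so we may assume that all $x^j$ lie in $\{0,1\}^d$.

On $\{0,1\}$, equalities and edge constraints are affine equations over $\mathbb F_2$. The sum of the odd number of solutions $(x^j,x^{j+1})$ is again a solution. Its two halves are equal, so it is a loop, a contradiction. ∎

**Remark 21.** Part (1) does not follow from NP-completeness alone. Consider the digraph on the ordered pairs of distinct elements of $[4]$, with arcs $(u,v)\to(v,w)$. It has no source, sink or loop, and has closed walks of lengths $2$ and $3$ through one vertex. Its CSP is therefore NP-complete by [3].

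This digraph is preserved by the partial Maltsev operation $\mu(x,x,y)=\mu(y,x,x)=y$ (see [13]). That property passes to qfpp-powers and to retracts. It fails in $K_3$, where $\mu$ sends the edges $(2,1),(2,3),(1,3)$ to $(1,1)$. Hence the digraph does not qfpp-construct $K_3$.

### 4.2. Higher-arity relations

For $r\ge2$, let $\mathrm{NAE}_r$ be the set of non-constant tuples in $[3]^r$, and put $\mathbb M_r=([3];\mathrm{NAE}_r)$. This structure is a core, and $\mathbb M_2=K_3$. We first extend the isolation of triangles to these structures.

**Lemma 22.** *Let $\mathbb A=(V;R)$, where $R$ is an $r$-ary relation with no constant tuple and $\mathbb M_r\to\mathbb A$. Then $\mathbb A$ has a projective section $(a,\pi)$ such that $a\colon\mathbb M_r\to\mathbb A$ is a homomorphism and $\pi$ maps $R\cap\mathrm{Sg}(a)^r$ into $\mathrm{NAE}_r$.*

*Proof.* Let $S\subseteq V^3$ be the set of homomorphisms $\mathbb M_r\to\mathbb A$. It is definable and invariant under all permutations of the coordinates, so we can use the notation of Section 3.1.

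Call a class of $\equiv_i$ *bad* if it contains all entries of some tuple of $R$. A class containing two of $a_1,a_2,a_3$ is bad. By Lemma 9, it suffices to find an index $i$ for which no class is bad.

Suppose instead that we can choose a bad class $P_i$ of each $\equiv_i$. At most one class of $\equiv_i$ contains two of $a_1,a_2,a_3$; if there is such a class, we choose it. Put $P=\bigcap_i P_i$. By (1), the set $P$ is closed under $t$.

By Lemma 8 there is a permutation $b^i$ of the tuple $a$ with $b^i_1\in P_i$. Let $b=t(b^1,\dots,b^n)\in S_B$. By (1), $b_u\equiv_i b^i_u$ for all $u$ and $i$. Hence $b_1\in P$, and our choice of $P_i$ ensures that
$$u\neq v\ \text{ and }\ b_u\equiv_i b_v\ \Longrightarrow\ b_u\in P_i.\tag{4}$$

Similarly, if $y^i\in R\cap P_i^r$ for each $i$, then $t(y^1,\dots,y^n)\in R\cap P^r$. So $R\cap P^r$ is nonempty. Choose a tuple $w\in R\cap P^r$ whose first $j$ entries are equal, with $j$ as large as possible. As $R$ has no constant tuple, $1\leq j<r$.

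Let $D$ consist of the pairs $(x,y)\in B^2$ with the following two properties:

- (α) $(x,\dots,x,y,z_{j+2},\dots,z_r)\in R$ for some $z_{j+2},\dots,z_r\in P$, where $x$ occurs $j$ times;
- (β) for every $i$, if $x\equiv_i y$ then $x\in P_i$.

The operation $t$ preserves (α) because it preserves $R$ and $P$. It preserves (β) by (1). For $u\ne v$, the pair $(b_u,b_v)$ satisfies (α), with all $z_l=b_1$, and satisfies (β) by (4). Finally, $(w_j,w_{j+1})$ belongs to $D$, and its entries are equivalent under every $\equiv_i$.

Lemma 10 now gives a loop $(x,x)\in D$. By (β) we have $x\in P$. Then (α) gives a tuple of $R\cap P^r$ whose first $j+1$ entries are equal. This contradicts the choice of $j$. ∎

**Definition 23.** Let $T=\mathrm{NAE}_r$. A *partial $r$-Siggers operation* on $V$ is a partial operation $g$ of arity $3^r-3$ that is defined exactly on the tuples $x^{T,j}$, for $x\in V^3$ and $j\in[r]$, and satisfies
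$$g(x^{T,1})=g(x^{T,2})=\dots=g(x^{T,r})\qquad\text{for all }x\in V^3.$$

For $r=2$ this is the identity $g(x,y,x,z,y,z)=g(y,x,z,x,z,y)$ of [20], with $g$ defined only on the tuples that occur in it.

**Theorem 24.** *For a finite structure $\mathbb A$ and an integer $r\ge2$, the following are equivalent:*

1. *$\mathbb A$ qfpp-constructs every finite structure whose relations are $r$-ary;*
2. *$\mathbb A$ qfpp-constructs $\mathbb M_r$;*
3. *no partial polymorphism of $\mathbb A$ is a partial $r$-Siggers operation.*

*Proof.* We begin with two observations.

First, a structure $\mathbb C$ has a partial $r$-Siggers polymorphism if and only if the relation of $\mathbb C^{[\mathbb M_r]}$ has a constant tuple. Indeed, a witness $g$ in (3) for a tuple $(f,\dots,f)$ is such an operation. Conversely, given such an operation $g$, the map $f(x)=g(x^{T,1})$ is a polymorphism, and $g$ is a witness for $(f,\dots,f)$.

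Second, let $\mathbb C$ be a core that satisfies the hypotheses of Lemma 22, and let $(a,\pi)$ be the resulting section. Put
$$c=(a_1,a_1,\dots,a_1),\qquad e=(a_2,a_3,\dots,a_3).$$
The only constant tuple in $\{1,2\}\times\{1,3\}^{r-1}$ is $(1,\dots,1)$, so Lemma 19 applies. Thus $\mathbb C^{[\mathbb K]}$ is homomorphically equivalent to $\mathbb K$ for every $\mathbb K$ with $r$-ary relations.

The implication (1) ⇒ (2) is immediate.

(2) ⇒ (3). A partial $r$-Siggers polymorphism $g$ passes to every qfpp-power by acting coordinatewise. It also passes to homomorphically equivalent structures: given $\alpha\colon\mathbb K\to\mathbb C$ and $\beta\colon\mathbb C\to\mathbb K$, use $\beta(g(\alpha(x_1),\alpha(x_2),\dots))$ on the required tuples. It is therefore enough to show that $\mathbb M_r$ has no such partial polymorphism. The second observation gives a homomorphism $\mathbb M_r^{[\mathbb M_r]}\to\mathbb M_r$, and the first observation completes the argument.

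(3) ⇒ (1). The structure $\mathbb A^{[\mathbb M_r]}$ admits a homomorphism from $\mathbb M_r$ and, by the first observation, has no constant tuple. Its core $\mathbb C$ has the same two properties. By the second observation, $\mathbb C$ qfpp-constructs every structure with $r$-ary relations. By transitivity, so does $\mathbb A$. ∎

As a by-product we obtain a sufficient condition for incompressibility.

**Corollary 25.** *Let $r\geq2$ and $\varepsilon>0$, and suppose that $\mathbb A$ has no partial $r$-Siggers polymorphism. Unless $\mathsf{NP}\subseteq\mathsf{coNP/poly}$, instances of $\mathrm{CSP}(\mathbb A)$ with $n$ variables cannot be compressed in polynomial time to equivalent instances, of any fixed problem, with $O(n^{r-\varepsilon})$ bits.*

*Proof.* This lower bound is known for $r$-SAT when $r\geq3$ [8], and for $K_3$-Coloring when $r=2$ [12]. Theorem 24 reduces the relevant problem to $\mathrm{CSP}(\mathbb A)$ with $O(n)$ variables. ∎

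By Theorems 20 and 24, the case $r=2$ includes every non-bipartite graph. Chen et al. [7] asked for this bound, and Berkman and Haviv [5] proved it for projective cores.

## 5. Conclusion and Future Research

We have shown that every non-bipartite graph defines a subgraph that retracts onto a shortest odd cycle, and that the same holds for every size of clique, at least three, that it contains. For vertex-transitive projective cores on at least three vertices, such a subgraph exists exactly when the non-edges of one copy can be certified by a single formula. We used the method to compare partial polymorphisms up to qfpp-constructions, first for graphs and then for relations of every arity.

Vertex-transitivity enters the proof only in Lemma 7(1), but our argument does not work without it. It excludes several projective cores from [1], including the Grötzsch graph and the sporadic cores on seven vertices.

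**Question 26.** Which projective cores $F$ are isolated by every graph that separates them?

The two bounds in Theorem 20 are also far apart. For a construction of $K_3$ from a non-bipartite graph on $h$ vertices, dimension $h^3$ always suffices, while the odd cycle $C_h$ requires dimension at least $h/3$.

**Question 27.** Does every non-bipartite graph on $h$ vertices qfpp-construct $K_3$ in dimension $O(h)$?
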